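# A Short Proof of the Maximin Theorem for Imitative Attacker Deception

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nguyen and Xu [2019] showed that an attacker who may imitate any payoff in a Stackelberg security game, and select among its equilibria, does best by leading the defender to her (least) `Maximin` strategy. This paper proves their theorem, including their explicit deceptive payoff, directly from the definitions. The main step is one comparison of signs, which replaces all structural analysis of equilibria. The same proof covers downward-closed scheduling constraints and continuous, strictly monotone utilities.

## 1 Introduction

A defender in a *Stackelberg security game* (SSG) often has to infer the attacker's payoff from his behavior. The attacker can exploit this by consistently acting as if he had another payoff, a tactic known as *imitative deception*. The main theorem of Nguyen and Xu [2019] solves his problem when the imitated payoff is unconstrained. He should appear to have zero-sum payoffs, except possibly at one target. The defender then plays `Maximin`, and he attacks the target that he truly prefers against that strategy.

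The original proof is much longer than this answer suggests. It characterizes the equilibria of all security games, then the `Maximin` strategies, then all outcomes that deception can produce, and finally optimizes over these outcomes. The first and last of these arguments are left to a full version. This raises the question of this paper:

*How much must one know about equilibria in order to find the optimal deception?*

### 1.1 Results and Implications

The definition of equilibrium is enough. Let $v$ be the defender's `Maximin` utility. The proof rests on two facts.

- The defender can secure $v$ at all targets at once. This bounds the attacker's utility under every deception.
- She cannot exceed $v$ at all targets at once. Under the constructed payoff, any profitable deviation would do exactly that, so the bound is attained.

The second claim follows from one sign identity and three implications that apply to all targets alike. We never move resources between targets, ask whether the budget is exhausted, or use duality. Nor do we treat a deviation differently according to the target it leads to. The equality cases of the two arguments give the converse statements with no further work.

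Section 4 records two by-products. The proof extends unchanged to downward-closed strategy sets and continuous, strictly monotone utilities. Also, if one wants some optimal payoff rather than that of Nguyen and Xu, the main step reduces to one line that is valid in general Stackelberg games.

### 1.2 Additional Related Work

The closest work, and the simplest earlier route we know, is by Gan *et al.* [2019a]. Their Theorem 3 states that some optimal deception induces a `Maximin` strategy. They write down the least `Maximin` coverage vector and a payoff that departs from zero-sum in at most one reward, and they defer the verification to an appendix. We take from them this vector and the plan of verifying a candidate directly.

Our contribution is the verification by signs. It handles their payoff and that of Nguyen and Xu at once. It also shows that every equilibrium strategy against either payoff is `Maximin`. Their Theorem 4 gives that conclusion for all optimal payoffs, but assumes a fully mixed `Maximin` strategy. Our comparison is with the construction and proof sketch in their main text; we have not examined their appendix.

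Imitative deception in general Stackelberg games was studied by Gan *et al.* [2019b]. Birmpas *et al.* [2020] proved, using Farkas' lemma, that a profile of a bimatrix game can be induced exactly when it gives the leader at least her `Maximin` utility. Their payoffs need not have the form required in an SSG. Our Step 1 is the easy half of their criterion combined with monotonicity, and we claim no novelty for it. Chen *et al.* [2023] recenter and rescale the leader's payoff action by action to test inducibility, which is close in spirit to our sign comparison. None of these results is assumed below.

## 2 Preliminaries and the Model

The defender has $K$ resources and $N>K$ targets. Her strategies are the coverage vectors in $\mathbf X=\{\mathbf x\in[0,1]^N:\sum_j x_j\le K\}$. If target $j\in[N]$ is attacked while covered with probability $t$, the defender and the attacker receive

$$U^d_j(t)=tR^d_j+(1-t)P^d_j,\qquad U^a_j(t)=tP^a_j+(1-t)R^a_j .$$

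Here $R^d_j>P^d_j$ and $R^a_j>P^a_j$, so $U^d_j$ is strictly increasing and $U^a_j$ is strictly decreasing.

The attacker may imitate any payoff $\{\hat P^a_j,\hat R^a_j\}_{j\in[N]}$ with $\hat P^a_j<\hat R^a_j$. Let $\hat U^a_j$ be the corresponding utility, and let $\hat\Gamma(\mathbf x)=\operatorname{argmax}_j\hat U^a_j(x_j)$. A *deceptive strong Stackelberg equilibrium* (deceptive SSE) of this payoff is a pair $(\mathbf x,i)$ that maximizes $U^d_i(x_i)$ subject to $\mathbf x\in\mathbf X$ and $i\in\hat\Gamma(\mathbf x)$. It is *optimal* if it maximizes the true utility $U^a_i(x_i)$ among all deceptive SSEs of all payoffs. Thus, as in [Nguyen and Xu, 2019; Gan *et al.*, 2019a], the attacker selects among the equilibria of the payoff he imitates.

The defender's `Maximin` utility is

$$v=\max_{\mathbf x\in\mathbf X}\min_{j}U^d_j(x_j),$$

and a `Maximin` strategy is one that attains it. Let $z_j$ be the smallest $t\in[0,1]$ with $U^d_j(t)\ge v$. The $j$-th coordinate of any `Maximin` strategy is such a $t$. Hence $\mathbf z$ is well defined and lies coordinatewise below every `Maximin` strategy. In particular $\mathbf z\in\mathbf X$, so $\mathbf z$ is the *least* `Maximin` strategy. By monotonicity and continuity,

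$$U^d_j(t)\ge v\iff t\ge z_j,\qquad\text{and}\qquad U^d_j(z_j)=v\ \text{ if } z_j>0. \tag{1}$$

Nguyen and Xu write $U^{mm}$ for $v$. Our $\mathbf z$ is their $\mathbf x^{mm}$, in the normal form to which their Lemma 1 reduces every `Maximin` strategy.

## 3 Unconstrained Imitative Deception

We state Theorem 1 of Nguyen and Xu with its quantifiers made explicit.

**Theorem 1.** *Fix any true attacker payoff. Let $\mathbf z$ be the least* `Maximin` *strategy, let $I^*=\operatorname{argmax}_j U^a_j(z_j)$, and take any $i^*\in I^*$. Define a deceptive payoff as follows:*

*(i) put $\hat P^a_j=-R^d_j$ and $\hat R^a_j=-P^d_j$ for every $j$;*

*(ii) if $z_{i^*}=0$, replace the values at $i^*$ by $\hat R^a_{i^*}=-v$ and $\hat P^a_{i^*}=-v-1$.*

*Then:*

- *The pair $(\mathbf z,i^*)$ is a deceptive SSE of this payoff, and it is optimal.*
- *In every deceptive SSE of this payoff, the defender plays a* `Maximin` *strategy.*
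- *Every optimal deceptive SSE $(\mathbf x,i)$, of any payoff, has $i\in I^*$ and $x_i=z_i$. It therefore gives both players the same utilities as $(\mathbf z,i)$.*

Two examples explain the statement. The proof does not depend on them.

**Example 1** (Why the defender cannot deviate)**.** Take the game used by Nguyen and Xu, with $K=1$ and the utilities in the first two rows below.

| | target 1 | target 2 | target 3 |
|---|---|---|---|
| $U^d_j(t)$ | $4t-3$ | $5t-2$ | $t$ |
| $U^a_j(t)$ | $2-5t$ | $1-2t$ | $1-2t$ |
| $\hat U^a_j(t)$ | $3-4t$ | $2-5t$ | $1/3-t$ |

Here $v=-1/3$, $\mathbf z=(2/3,1/3,0)$ and $i^*=3$. The last row is the payoff of Theorem 1, and the defender receives $0$ at $(\mathbf z,3)$.

Suppose another strategy earned her more than $0$. The imitated utility at the attacked target would then be below $1/3$. That target is a best response, so all three imitated utilities would be below $1/3$. Her utility would then exceed $-1/3$ at every target, which is impossible.

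**Example 2** (The quantifiers are needed)**.** The last item of the theorem cannot be strengthened to say that $\mathbf x$ is `Maximin`. In the same game, let $\mathbf y=(0.7,0.3,0)$ and imitate $\hat U^a_j(t)=y_j-t$. At any $\mathbf x\in\mathbf X$ these utilities have a nonnegative sum, so a best response $i$ has $x_i\le y_i$. The defender therefore gets at most $\max\{-0.2,-0.5,0\}=0$, and $(\mathbf y,3)$ is a deceptive SSE. It gives the attacker his optimal utility $1$, although $\mathbf y$ is not `Maximin`.

It is also necessary to use the least `Maximin` strategy. Let $N=3$, $K=2$, $U^d_1(t)=t-1$, $U^d_2(t)=U^d_3(t)=t$, and $U^a_j(t)=1-t$ for all $j$. The attacker earns $1$ against $\mathbf z=(1,0,0)$, but at most $1/2$ against the `Maximin` strategy $(1,1/2,1/2)$.

### Proof of Theorem 1

**Step 1: A Bound for Every Deception**

Let $(\mathbf x,i)$ be a deceptive SSE of any payoff. Playing $\mathbf z$ guarantees the defender $v$, so $U^d_i(x_i)\ge v$. By (1), $x_i\ge z_i$. Hence

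$$U^a_i(x_i)\ \le\ U^a_i(z_i)\ \le\ U^a_{i^*}(z_{i^*}). \tag{2}$$

**Step 2: A Comparison of Signs**

Now consider the payoff in the theorem. It satisfies

$$\hat U^a_j=-U^d_j\ \text{ for } j\ne i^*,\qquad \hat U^a_{i^*}(z_{i^*})=-v, \tag{3}$$

where the last equation holds by (1) if $z_{i^*}>0$ and by (ii) otherwise. Since $U^d_j(z_j)\ge v$ for all $j$, this gives $i^*\in\hat\Gamma(\mathbf z)$.

Let $w=U^d_{i^*}(z_{i^*})$. Put $w_{i^*}=w$ and $w_j=v$ for $j\ne i^*$, so that $v\le w_j\le w$ for all $j$. Then for all $j$ and $t$,

$$\operatorname{sign}\big(\hat U^a_j(t)+v\big)=\operatorname{sign}\big(w_j-U^d_j(t)\big). \tag{4}$$

Indeed, for $j\ne i^*$ the two expressions are equal, and for $j=i^*$ both are strictly decreasing in $t$ and vanish at $z_{i^*}$.

For any $\mathbf x\in\mathbf X$ and $i\in\hat\Gamma(\mathbf x)$, we obtain

$$U^d_i(x_i)\ge w\ \Longrightarrow\ \hat U^a_i(x_i)\le -v\ \Longrightarrow\ \max_j\hat U^a_j(x_j)\le -v\ \Longrightarrow\ \min_jU^d_j(x_j)\ge v. \tag{5}$$

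The first implication uses (4) and $w_i\le w$, the second uses $i\in\hat\Gamma(\mathbf x)$, and the third uses (4) and $w_j\ge v$. For the same reasons, (5) holds with all four inequalities strict. The strict conclusion contradicts the definition of $v$. Thus $U^d_i(x_i)\le w$ always, and $(\mathbf z,i^*)$ is a deceptive SSE.

**Step 3: Reading Off the Theorem**

The pair $(\mathbf z,i^*)$ attains the bound (2), so it is optimal. Every deceptive SSE of the same payoff gives the defender $w$, so her strategy is `Maximin` by (5). Finally, an optimal deceptive SSE $(\mathbf x,i)$ makes both inequalities in (2) tight, which means $x_i=z_i$ and $i\in I^*$. ∎

## 4 Deception Beyond the Basic Model

Step 2 uses only (3) and monotonicity, so the slope of the imitated utility at $i^*$ is irrelevant. For example, Gan *et al.* [2019a] modify (i) by setting $\hat R^a_{i^*}=-\min\{P^d_{i^*},v\}$. This payoff also satisfies (3), so the proof applies to it as written. We give two further consequences of how little the proof uses.

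### 4.1 Scheduling Constraints and Nonlinear Utilities

Call $\mathbf X$ *downward closed* if $\mathbf x\in\mathbf X$ and $\mathbf 0\le\mathbf y\le\mathbf x$ imply $\mathbf y\in\mathbf X$. This includes the scheduling models in which every subset of a schedule is again a schedule [Korzhyk *et al.*, 2011].

**Proposition 1.** *Let $\mathbf X\subseteq[0,1]^N$ be nonempty, compact and downward closed. Let all utilities be continuous, with each $U^d_j$ strictly increasing and each $U^a_j$ strictly decreasing. Suppose the attacker may imitate any continuous, strictly decreasing utilities. Then Theorem 1 holds, with (i) read as $\hat U^a_j=-U^d_j$ and (ii) as $\hat U^a_{i^*}(t)=-v-t$.*

*Proof.* Compactness and continuity give a `Maximin` strategy. Downward closure gives $\mathbf z\in\mathbf X$, and continuity and monotonicity give (1). Steps 1–3 use nothing else except strict monotonicity. ∎

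### 4.2 General Stackelberg Games

The most convenient slope at $i^*$ is the zero-sum one. The attacker then imitates the zero-sum payoff plus a constant bonus at $i^*$. With this choice, Step 2 needs no monotonicity either.

**Proposition 2.** *Consider any Stackelberg game with finitely many follower actions and leader utility $u(\mathbf x,j)$. Let $\mathbf z$ be a* `Maximin` *strategy with value $v$, let $i^*$ be any follower action, and put $\delta=u(\mathbf z,i^*)-v\ge0$. Then $(\mathbf z,i^*)$ is an SSE for the follower utility*

$$\hat u(\mathbf x,j)=-u(\mathbf x,j)+\delta\cdot\mathbf 1[j=i^*].$$

*Proof.* We have $\hat u(\mathbf z,j)\le -v=\hat u(\mathbf z,i^*)$ for all $j$, so $i^*$ is a best response to $\mathbf z$. If $i$ is a best response to any $\mathbf x$, then $0\le u+\hat u\le\delta$ gives

$$u(\mathbf x,i)\le\delta-\max_j\hat u(\mathbf x,j)\le\delta+\min_j u(\mathbf x,j)\le\delta+v=u(\mathbf z,i^*).\qquad∎$$

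In an SSG this payoff is admissible, since it adds $\delta$ to both $\hat R^a_{i^*}$ and $\hat P^a_{i^*}$ in (i). So Step 1 and this one line already prove that inducing `Maximin` is optimal, which is Theorem 3 of Gan *et al.* [2019a]. For bimatrix games, the existence of a payoff inducing $(\mathbf z,i^*)$ is a special case of the result of Birmpas *et al.* [2020].

## 5 Summary

We proved the theorem of Nguyen and Xu on unconstrained imitative deception from the definitions, using one bound and one comparison of signs. The argument also shows which part of the theorem is special to security games. A follower can induce `Maximin` in any finite Stackelberg game. In a security game doing so is optimal, because the two players have opposite preferences over the coverage of the attacked target.
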